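# What Can Be Recovered from a Gaussian RKHS Embedding: A Counterexample and a Short Proof of the Correct Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanagawa and Fukumizu (2014, Theorem 1) state that a polynomial convergence rate for a weighted estimate of a Gaussian kernel mean implies a polynomial rate for the weighted averages of any bounded Besov function. We show that this statement is false, so it cannot be proved at full strength. In its place we prove one inequality by a short, elementary Fourier argument. Under the original assumptions, the inequality gives a bound in which smoothness contributes only a logarithmic factor, and we show that this bound is optimal for all values of the parameters. The same inequality gives exactly the published rate under the assumption that the published argument tacitly uses. It also gives that rate if the Gaussian kernel is replaced by the Laplace kernel.

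## 1 Introduction

Algorithms based on RKHS embeddings describe a distribution $P$ by its kernel mean $m_P=\int k(\cdot,x)\,dP(x)$ and return an estimate $\hat m_P=\sum_{i=1}^n w_ik(\cdot,X_i)$. When this estimate is accurate, $\sum_i w_if(X_i)$ is close to $\int f\,dP$ for each $f$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ (Smola et al., 2007). For the Gaussian kernel $k_\gamma(x,y)=\exp(-\|x-y\|^2/\gamma^2)$ on $\mathbb R^d$, that space contains only analytic functions, so one would like a guarantee for rougher $f$.

Kanagawa and Fukumizu (2014), cited below as KF, study this question under two assumptions, where $0<b,c\le 1/2$.

- **(A1)** $P$ and $Q$ have bounded densities $p$ and $q$, the points $X_i$ are i.i.d. from $Q$, and the real random weights satisfy $\mathbb E\sum_i w_i^2=O(n^{-2c})$.
- **(A2)** $\mathbb E\|\hat m_P-m_P\|_{\mathcal H_k}=O(n^{-b})$.

Their main theorem takes $k=k_\gamma$ with $\gamma$ fixed and $f\in B^\alpha_{2,\infty}(\mathbb R^d)\cap L_\infty(\mathbb R^d)$. It asserts that

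$$
\mathbb E\Big|\sum_{i=1}^n w_if(X_i)-\int f\,dP\Big|=O(n^{-\theta}),\qquad \theta:=\frac{\alpha b-d(1/2-c)}{\alpha+d},\tag{1}
$$

whenever $\theta>0$.

**This assertion is false.** Take $P=Q$ normal and $w_i=(1+\cos\lambda X_i)/n$ in dimension one. The Gaussian kernel damps the oscillation by a factor exponentially small in $\lambda^2$, so (A2) holds with $\lambda$ of order $\sqrt{\log n}$. A Besov function, however, can still detect the oscillation at size $\lambda^{-\alpha}$. We therefore do not prove the theorem as published. We prove the optimal bound under its assumptions, and we prove its conclusion under repaired assumptions.

**Contributions.** First, we bound the error in (1) for any kernel with a positive continuous spectral density (Theorem 1). The proof cuts off the Fourier transform of $f$ and uses Plancherel's theorem and the Cauchy–Schwarz and Jensen inequalities. It dispenses with the higher-order Gaussian mixtures, the two approximation theorems of Eberts and Steinwart (2013), and the comparison of Gaussian RKHS norms on which KF rely. It also avoids the Mercer expansions and powers of RKHSs used for random points by Kanagawa et al. (2016).

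Second, we apply this bound with two choices of cutoff. One gives $O(n^{1/2-c}(\log n)^{-\alpha/2})$ under the assumptions of KF (Corollary 1). The other gives (1) under either of two modifications of (A2) (Corollary 2).

Third, we disprove (1) (Theorem 2) and show that Corollary 1 is optimal for every $d,\gamma,\alpha,b,c$ (Theorem 3).

**Earlier work.** Splitting $f$ into an approximant and a remainder, and treating the weights by Cauchy–Schwarz, are taken from KF. Kanagawa et al. (2016, 2020) obtain polynomial rates for Sobolev kernels by approximating the integrand, and Pegoraro (2026) derives sharp bounds from a kernel's spectral density. The Fourier tail estimate that we reprove is classical, and its averaging step is borrowed from Lévy's truncation inequality. As we recall it, the thesis of Kanagawa (2016) revisits the problem with a bandwidth that decreases with $n$. We have not been able to check its text, and we claim no priority for that repair or for noticing that one is needed.

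Oscillating perturbations with small kernel mean appear in Sriperumbudur et al. (2010). Vayer and Gribonval (2023) show that no power of the Gaussian kernel distance controls the Wasserstein distance. The closest result to our counterexample is that of Pegoraro (2026, Appendix F.2), who extends this to Hölder test classes of every order. Those are worst-case statements over pairs of distributions and classes of functions. Refuting (1) requires a single $P$, a single $f$, and weights on i.i.d. points, and we obtain the single $f$ from a Weierstrass-type series. Logarithmic rates of this kind are familiar from Gaussian deconvolution (Fan, 1991). The proof of Theorem 3 uses control variates with sample splitting, in the spirit of Oates et al. (2017).

Section 2 fixes notation. Sections 3 and 4 state the upper and lower bounds, and Section 5 proves them.

## 2 Preliminaries

### 2.1 RKHS Embeddings

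For a finite signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\varphi_\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$, and let $g\mu$ be the measure with density $g$ relative to $\mu$. We consider kernels

$$k(x,y)=\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega,$$

where the *spectral density* $\rho$ is positive, continuous, even and integrable. Let $\|\mu\|_k$ be the RKHS norm of $\int k(\cdot,x)\,d\mu(x)$. The reproducing property and Fubini's theorem give

$$
\|\mu\|_k^2=\iint k(x,y)\,d\mu(x)\,d\mu(y)=\int|\varphi_\mu(\omega)|^2\rho(\omega)\,d\omega.\tag{2}
$$

The Gaussian kernel $k_\gamma$ has

$$
\rho(\omega)=\Big(\frac{\gamma^2}{4\pi}\Big)^{d/2}e^{-\gamma^2\|\omega\|^2/4}.\tag{3}
$$

The Laplace kernel $\exp(-\|x-y\|/\gamma)$ has $\rho(\omega)$ proportional to $(1+\gamma^2\|\omega\|^2)^{-(d+1)/2}$.

Throughout, we set

$$\mu_n:=\sum_{i=1}^n w_i\delta_{X_i}-P.$$

Then the left side of (1) is $\mathbb E|\mu_nf|$, and (A2) reads $\mathbb E\|\mu_n\|_k=O(n^{-b})$.

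### 2.2 Besov Spaces

Let $\|\cdot\|_2$ be the norm of $L_2(\mathbb R^d)$, $\hat f$ the unitary Fourier transform, and $e_1,\dots,e_d$ the standard basis. For $\alpha>0$, put $r=\lfloor\alpha\rfloor+1$ and $\Delta_hf=f(\cdot+h)-f$. As in KF, $B^\alpha_{2,\infty}(\mathbb R^d)$ consists of the $f\in L_2(\mathbb R^d)$ with

$$
|f|_\alpha:=\sup_{h\in[0,\infty)^d,\ h\ne0}\|h\|^{-\alpha}\|\Delta_h^rf\|_2<\infty .
$$

## 3 Main Theorem

All our positive results follow from the next inequality. It requires neither boundedness of $f$ nor independence of the points.

**Theorem 1.** *Let $P$ and $Q$ have bounded densities $p$ and $q$. Let each $X_i$ have law $Q$, and let $w_1,\dots,w_n$ be random weights with $W:=\mathbb E\sum_iw_i^2<\infty$. For $R>0$, put $\rho_R:=\min_{[-R,R]^d}\rho$. Then every $f\in B^\alpha_{2,\infty}(\mathbb R^d)$ satisfies*

$$
\mathbb E|\mu_nf|\le\frac{\|f\|_2}{\sqrt{(2\pi)^d\rho_R}}\,\mathbb E\|\mu_n\|_k+\sqrt d\,\Big(\frac2R\Big)^{\alpha}|f|_\alpha\Big(\sqrt{nW\|q\|_\infty}+\sqrt{\|p\|_\infty}\Big).\tag{4}
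$$

### 3.1 Original Assumptions - The Optimal Bound

For a fixed Gaussian kernel, $\rho_R$ decays exponentially in $R^2$, which limits $R$ to order $\sqrt{\log n}$.

**Corollary 1.** *Assume (A1) and (A2) with $k=k_\gamma$. Then every $f\in B^\alpha_{2,\infty}(\mathbb R^d)$ satisfies*

$$\mathbb E|\mu_nf|=O\big(n^{1/2-c}(\log n)^{-\alpha/2}\big).$$

Thus the consistency asserted by KF does hold when $c=1/2$. For $c<1/2$ the bound diverges, and Theorem 3 shows that the error can diverge with it.

### 3.2 Repaired Assumptions - The Published Rate

**Corollary 2.** *Assume (A1), and let $f\in B^\alpha_{2,\infty}(\mathbb R^d)$. Put $\tau=(b+1/2-c)/(\alpha+d)$ and $\gamma_n=\gamma n^{-\tau}$. Then (1) holds under either of the following conditions:*

*(i) $\mathbb E\|\mu_n\|_{k_{\gamma_n}}=O(\gamma_n^{-d/2}n^{-b})$.*

*(ii) (A2) holds for a fixed kernel with $\inf_\omega(1+\|\omega\|)^{2d}\rho(\omega)>0$, such as the Laplace kernel.*

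Condition (i) is what the published argument needs. To bound their term (16), KF take a function $f_n\in\mathcal H_{k_{\gamma_n}}$ and identify $\mu_nf_n$ with the inner product of $f_n$ and $\hat m_P-m_P$ in that space. But $\mu_n$ is represented there by $\int k_{\gamma_n}(\cdot,x)\,d\mu_n(x)$, whereas $\hat m_P-m_P=\int k_\gamma(\cdot,x)\,d\mu_n(x)$. Their inequality (10) compares two norms of the second function and does not bound the first. Condition (i) is the missing bound, at the same bandwidth that they choose.

## 4 Limits of Recovery

The gap just described cannot be filled, even for nonnegative weights of size $O(1/n)$.

**Theorem 2.** *Let $d\ge1$ and $\alpha,\gamma>0$, and let $P=Q=N(0,\gamma^2I_d/8)$. There are a bounded continuous $f\in B^\alpha_{2,\infty}(\mathbb R^d)$, independent of $n$, and weights $0\le w_i\le2/n$ on i.i.d. points from $Q$, such that for all $n\ge2$*

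$$
\mathbb E\|\mu_n\|_{k_\gamma}\le3n^{-1/2}\qquad\text{and}\qquad\mathbb E|\mu_nf|\ge2^{-d/2-1}(12\log n)^{-\alpha/2}.
$$

These weights satisfy (A1) and (A2) with $b=c=1/2$, and hence with all smaller $b$ and $c$. So Theorem 1 of KF fails for every admissible choice of its parameters. The construction also contradicts their Corollary 2 on rectangles and their Theorem 2 on densities (Section 5.3).

With signed weights, the bound of Corollary 1 is attained in all cases.

**Theorem 3.** *Let $P$, $Q$ and $f$ be as in Theorem 2, and let $0<c\le1/2$. There are weights satisfying (A1) with this $c$, and (A2) with $k=k_\gamma$ and $b=1/2$, such that for all $n\ge2$*

$$\mathbb E|\mu_nf|\ge2^{-d/2-1}\,n^{1/2-c}(12\log n)^{-\alpha/2}.$$

These results concern what follows from (A1) and (A2) alone. A particular estimator, such as the conditional embedding, may do better because of its structure. Our examples also do not address Corollary 1 of KF, on moments of compactly supported distributions.

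## 5 Proofs

### 5.1 Proof of Theorem 1

*Proof.* Let $K=[-R,R]^d$ and write $f=f_R+u$, where

$$f_R(x)=(2\pi)^{-d/2}\int_K\hat f(\omega)e^{i\omega\cdot x}d\omega .$$

*Low frequencies.* Since $\hat f$ is integrable on $K$, Fubini's theorem, Cauchy–Schwarz and (2) give

$$
|\mu_nf_R|=(2\pi)^{-d/2}\Big|\int_K\hat f\,\varphi_{\mu_n}\Big|\le\frac{\|f\|_2\,\|\mu_n\|_k}{\sqrt{(2\pi)^d\rho_R}}.
$$

*High frequencies.* By Cauchy–Schwarz,

$$
\mathbb E|\mu_nu|\le\Big(W\,\mathbb E\sum_iu(X_i)^2\Big)^{1/2}+\big(P(u^2)\big)^{1/2}\le\Big(\sqrt{nW\|q\|_\infty}+\sqrt{\|p\|_\infty}\Big)\|u\|_2 .
$$

*The size of $u$.* For $0<t\le2/R$ and $1\le j\le d$, Plancherel's theorem gives

$$
\int(2-2\cos t\omega_j)^r|\hat f(\omega)|^2d\omega=\|\Delta^r_{te_j}f\|_2^2\le(2/R)^{2\alpha}|f|_\alpha^2 .
$$

Average this over $t\in(0,2/R]$. If $|\omega_j|>R$, the average of $2-2\cos t\omega_j$ is $2-(R/\omega_j)\sin(2\omega_j/R)\ge1$. By Jensen's inequality, the average of its $r$-th power is also at least $1$. Therefore

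$$
\|u\|_2^2\le\sum_{j=1}^d\int_{|\omega_j|>R}|\hat f|^2\le d\,(2/R)^{2\alpha}|f|_\alpha^2 .
$$

Combining the three bounds gives (4). □

### 5.2 Proofs of Corollaries 1 and 2

*Proof.* Under (A1), the second term of (4) is $O(n^{1/2-c}R^{-\alpha})$. For a Gaussian kernel of bandwidth $\sigma$, (3) shows that the first term equals

$$(\pi\sigma^2)^{-d/4}\,e^{d\sigma^2R^2/8}\,\|f\|_2\,\mathbb E\|\mu_n\|_{k_\sigma}.$$

For Corollary 1, take $\sigma=\gamma$ and $R^2=4b\log n/(d\gamma^2)$. The first term is then $O(n^{-b/2})$, and the second has the stated order.

For Corollary 2, take $R=n^\tau$. The first term is $O(R^dn^{-b})$ in both cases: in case (i) because $\sigma=\gamma_n=\gamma/R$, and in case (ii) because $\rho_R^{-1/2}=O(R^d)$. Finally, $R^dn^{-b}=n^{1/2-c}R^{-\alpha}=n^{-\theta}$. □

### 5.3 Proof of Theorem 2

*Proof.* Dilating the points, the distribution, the function and the bandwidth together preserves $\mu_nf$, $\|\mu_n\|_{k_\gamma}$ and membership in the Besov space. So we may assume $\gamma^2=8$. Then $P=N(0,I_d)$, and the spectral density $\rho$ of $k=k_\gamma$ is that of $N(0,I_d/4)$. Write $x^{(1)}$ for the first coordinate of $x$.

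*The function.* Let

$$f=\sum_{j\ge1}2^{-j\alpha}u_j,\qquad u_j(x)=e^{-\|x\|^2/2}\cos(2^jx^{(1)}).$$

The series converges uniformly and in $L_2$, so $f$ is bounded, continuous and square integrable. With $C$ depending only on $r$ and $d$,

$$\|\Delta_h^ru_j\|_2\le\min\{2^r\|u_j\|_2,\ \|(h\cdot\nabla)^ru_j\|_2\}\le C\min\{1,(2^j\|h\|)^r\}.$$

Multiply by $2^{-j\alpha}$ and sum separately over $2^j\|h\|\le1$ and $2^j\|h\|>1$. Since $0<\alpha<r$, each geometric sum is at most a constant times $\|h\|^\alpha$. Hence $f\in B^\alpha_{2,\infty}(\mathbb R^d)$.

*The weights.* Let $\lambda\in\{2,4,8,\dots\}$ satisfy $3\log n\le\lambda^2<12\log n$, and put

$$g(x)=\cos(\lambda x^{(1)}),\qquad w_i=\frac{1+g(X_i)}n .$$

We have $\varphi_{gP}(\omega)=\frac12\big(e^{-\|\omega-\lambda e_1\|^2/2}+e^{-\|\omega+\lambda e_1\|^2/2}\big)$. By (2), convexity of the square and symmetry of $\rho$,

$$
\|gP\|_k^2\le\int e^{-\|\omega-\lambda e_1\|^2}\rho(\omega)\,d\omega=(2/3)^{d/2}e^{-2\lambda^2/3}\le n^{-2}.\tag{5}
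$$

The embedding of $\mu_n-gP$ is the centered average of the i.i.d. vectors $(1+g(X_i))k(\cdot,X_i)$, each of norm at most $2$. Thus $\mathbb E\|\mu_n-gP\|_k^2\le4/n$, and (5) gives $\mathbb E\|\mu_n\|_k\le3n^{-1/2}$.

*The error.* For real $a$, we have $\int e^{-\|x\|^2/2}\cos(ax^{(1)})\,dP(x)=2^{-d/2}e^{-a^2/4}$. Therefore

$$P(gu_j)=2^{-d/2-1}\big(e^{-(2^j-\lambda)^2/4}+e^{-(2^j+\lambda)^2/4}\big)>0 .$$

Keeping only the term with $2^j=\lambda$ yields

$$
P(gf)\ge2^{-d/2-1}\lambda^{-\alpha}\ge2^{-d/2-1}(12\log n)^{-\alpha/2}.\tag{6}
$$

Since $\mathbb E|\mu_nf|\ge\mathbb E\,\mu_nf=P(gf)$, the theorem follows. □

**Densities.** Let $J_h(x)=\pi^{-d/2}h^{-d}e^{-\|x\|^2/h^2}$, and let $h_n$ be a negative power of $n$, as in Theorem 2 of KF. Then $\lambda h_n\to0$. For the weights above, dominated convergence gives

$$\mathbb E\sum_iw_iJ_{h_n}(X_i)=\int J_1(y)\big(1+\cos(\lambda h_ny^{(1)})\big)p(h_ny)\,dy\longrightarrow2p(0).$$

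So the expected error of their density estimator at $0$ does not tend to zero, although $p$ is bounded and Lipschitz.

**Rectangles.** The bound on $\mathbb E\|\mu_n\|_k$ used only $\lambda^2\ge3\log n$. Take instead the least such $\lambda$ in $\pi/2+2\pi\mathbb N$. Two integrations by parts give $\int_0^1e^{-t^2/2}\cos(\lambda t)\,dt=e^{-1/2}/\lambda+O(\lambda^{-2})$. Hence $\mathbb E\,\mu_n([0,1]^d)$ has exact order $(\log n)^{-1/2}$, contrary to Corollary 2 of KF.

### 5.4 Proof of Theorem 3

We multiply the oscillation by $n^{1/2-c}$. This also magnifies its sampling noise, so we use half of the points to cancel the noise produced by the other half.

*Proof.* Keep $k$, $P$, $f$ and $g$ from the proof of Theorem 2. It suffices to construct $\nu=\sum_iv_i\delta_{X_i}$ with

$$
\mathbb E\,\nu f=P(gf),\qquad\mathbb E\sum_iv_i^2=O(n^{-1}),\qquad\mathbb E\|\nu-gP\|_k^2=O\big(n^{-2}(\log n)^d\big).\tag{7}
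$$

Indeed, put $w_i=1/n+n^{1/2-c}v_i$. Then $\mathbb E\sum_iw_i^2=O(n^{-2c})$. By (5), (7) and $c>0$,

$$\mathbb E\|\mu_n\|_k\le n^{-1/2}+O\big(n^{-1/2-c}(\log n)^{d/2}\big)=O(n^{-1/2}).$$

Moreover, $\mathbb E\,\mu_nf=n^{1/2-c}P(gf)$, so (6) gives the lower bound.

*Expansion of the kernel.* For multi-indices $\beta$, let $\psi_\beta(x)=e^{-\|x\|^2/8}(x/2)^\beta/\sqrt{\beta!}$. The exponential series gives $k(x,y)=\sum_\beta\psi_\beta(x)\psi_\beta(y)$. Hence $\sum_\beta\psi_\beta^2=1$, and $\|\mu\|_k^2=\sum_\beta(\mu\psi_\beta)^2$ by (2) and dominated convergence. It also gives $\sum_\beta2^{|\beta|}\psi_\beta(x)^2=e^{\|x\|^2/4}$, whose $P$-integral is $2^{d/2}$. With $m=\lceil\log_2n\rceil$, it follows that

$$
\sum_{|\beta|\ge m}P(\psi_\beta^2)\le2^{d/2}/n.\tag{8}
$$

Let $\Pi$ be the orthogonal projection in $L_2(P)$ onto the span of $\{\psi_\beta:|\beta|<m\}$. Let $\eta_1,\dots,\eta_M$ be an orthonormal basis of this span, so that $M\le m^d$.

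*Construction.* Put $N=\lfloor n/2\rfloor$. Let $P'$ and $P''$ be the empirical distributions of $X_1,\dots,X_N$ and of $X_{N+1},\dots,X_{2N}$. Define

$$s=\sum_{l=1}^M\big[(P'-P)(g\eta_l)\big]\eta_l,\qquad\nu=gP'-sP''.$$

The random function $s$ has mean zero, is independent of $P''$, and satisfies $\mathbb E\,P(s^2)\le M/N$. Therefore $\mathbb E\,\nu f=P(gf)$ and $\mathbb E\sum_iv_i^2\le1/N+M/N^2=O(n^{-1})$.

For each $\beta$, the definition of $s$ gives $P(s\psi_\beta)=(P'-P)(g\,\Pi\psi_\beta)$, and so

$$(\nu-gP)\psi_\beta=(P'-P)\big(g(\psi_\beta-\Pi\psi_\beta)\big)-(P''-P)(s\psi_\beta).$$

The last term has mean zero given $X_1,\dots,X_N$, so the two terms are uncorrelated. The function $\psi_\beta-\Pi\psi_\beta$ vanishes for $|\beta|<m$, and its $L_2(P)$ norm never exceeds that of $\psi_\beta$. Summing second moments over $\beta$ and using (8), we obtain

$$
\mathbb E\|\nu-gP\|_k^2\le\frac1N\sum_{|\beta|\ge m}P(\psi_\beta^2)+\frac1N\,\mathbb E\,P(s^2)\le\frac{2^{d/2}}{nN}+\frac{m^d}{N^2}.
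$$

This proves (7). □

## 6 Conclusions

The main theorem of KF does not hold for a fixed Gaussian kernel. Its assumptions give the bound $n^{1/2-c}(\log n)^{-\alpha/2}$ and nothing better, so they guarantee consistency exactly when $c=1/2$. The published polynomial rate holds if the embedding error is controlled at a shrinking bandwidth, or if the Laplace kernel is used. All of these upper bounds come from a single Fourier cutoff.

## References

Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.*, 7:1–42.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19(3):1257–1272.

Kanagawa, M. (2016). *Empirical representations of probability distributions via kernel mean embeddings*. PhD thesis, Graduate University for Advanced Studies.

Kanagawa, M. and Fukumizu, K. (2014). Recovering distributions from Gaussian RKHS embeddings. In *AISTATS*, PMLR 33:457–465.

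Kanagawa, M., Sriperumbudur, B. K., and Fukumizu, K. (2016). Convergence guarantees for kernel-based quadrature rules in misspecified settings. In *NIPS*. arXiv:1605.07254.

Kanagawa, M., Sriperumbudur, B. K., and Fukumizu, K. (2020). Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.*, 20:155–194.

Oates, C. J., Girolami, M., and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B*, 79(3):695–718.

Pegoraro, M. (2026). Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.

Smola, A., Gretton, A., Song, L., and Schölkopf, B. (2007). A Hilbert space embedding for distributions. In *ALT*.

Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. R. (2010). Hilbert space embeddings and metrics on probability measures. *JMLR*, 11:1517–1561.

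Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24. arXiv:2112.00423.
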